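# One Spare Latent Dimension: A Sharp Long-Horizon Threshold for Gradient Flow on Inverse Dynamics in Linear JEPA World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent world model supports stabilizing feedback only if its encoder sees the unstable modes of the plant. Toso et al. (2026) show that exact endpoint inverse dynamics (EP-IDM) preserves reachable directions, but exactness requires a latent dimension that grows with the horizon $H$. We determine how far this dimension can be lowered. We consider controllable linear systems with $r$ unstable and no marginal modes, and Gaussian open-loop data. Training is population gradient flow over orthonormal encoders from a random start, with the predictor and decoder refitted exactly. As $H\to\infty$, with EP-IDM dominating the prediction loss, the threshold is exactly $r+1$. With that many latent coordinates, training yields a stabilizing latent LQR controller with probability tending to one. With $r$ coordinates a stabilizing global minimizer exists, yet the flow can be trapped exponentially close to an undetectable encoder. For $r$ identical inverted pendulums with vanishing initial-state variance, we compute the limiting success probability for all loss weights. For even $r$ it is $\exp(-(\zeta(3/2)/\sqrt{8\pi}+o(1))\,\theta\sqrt r)$, where $\theta$ is the angle between the left and right unstable eigenvectors.

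## 1 Introduction

A balancing robot falls unless its controller reacts to a few unstable directions. When the controller reads a learned latent state, those directions must survive representation learning.

Toso et al. (2026) show that joint-embedding predictive architectures (JEPAs) can lose them. Their remedy, EP-IDM, reconstructs $H$ actions in $\mathbb R^m$ from the first and last latent states in $\mathbb R^d$. They support it with two theorems. First, exact reconstruction preserves the $H$-step reachable subspace, which needs $d\ge mH$. Second, the dominant eigenspace of the controllability Gramian approaches the unstable subspace as $H\to\infty$. At a fixed latent dimension these regimes do not meet, and the second theorem does not concern the learned encoder.

We ask for the smallest latent dimension at which long-horizon training with this loss preserves the unstable modes. The Gramian suggests the number $r$ of unstable modes. For the linear-Gaussian gradient flow of Section 3, we show that the answer is $r+1$. All the results below are limits as $H\to\infty$.

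- **One spare dimension suffices.** If $d\ge r+1$ and EP-IDM dominates the objective, training followed by latent LQR with a small state cost stabilizes the system with probability tending to one (Theorem 1).

- **A lower bound for one unstable mode.** In the same regime with $d=r=1$, the mode collapses with probability at least $\theta/\pi$ for an explicit angle $\theta$. The angle vanishes only when the stable and unstable initial coordinates are uncorrelated. Initializing at the dominant Gramian eigenvector can make collapse certain (Theorem 2).

- **Collapse can be overwhelmingly likely.** For $r$ inverted pendulums and $d=r$, the success probability converges to a gap probability of a Gaussian matrix pencil, which vanishes as $r$ grows. This holds for every fixed loss weight, and for arbitrary weights if the initial-state variance tends to zero (Theorem 3).

## 2 Related Work

**Latent stabilization.** Stabilization through the unstable subspace is studied by Hu et al. (2022) and Toso et al. (2025). Inverse models recover latent linear states in Frandsen and Ge (2020) and Mhammedi et al. (2020). After Toso et al. (2026), the closest work is Lutkus et al. (2026). They prove that global minimizers of a long-horizon *state reconstruction* loss yield stabilizing controllers once the latent space can hold the non-stable modes. They also show that forward prediction losses have global minimizers that discard unstable modes. Our objective has no state decoder and has both good and bad global minimizers, so our results concern where training goes.

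**Training dynamics.** Refitting the predictor exactly while the encoder follows an ODE is the two-timescale idealization used by Tang et al. (2023). One of our limiting flows is the subspace flow of Oja (1989). Topological obstructions at minimal order are familiar in control, for rational transfer functions (Brockett, 1976) and for stabilizing controllers (Zheng et al., 2021). Here the parameter space is connected, and the obstruction is a thin region that absorbs trajectories.

**Random pencils.** Real eigenvalues of Gaussian pencils were studied by Edelman et al. (1994), and we use the Pfaffian formula of Forrester and Mays (2012). The constant $\zeta(3/2)$ is known from real Ginibre gap probabilities (Forrester, 2015; Kanzieper et al., 2016; FitzGerald et al., 2022) and from pencils with no real eigenvalue (Forrester, 2025). We adapt the parity reduction and trace expansion of those works. The new step is the reduction from world-model training.

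## 3 Setup

**System and data.** Consider
$$x_{k+1}=Ax_k+Ba_k,\qquad x_k\in\mathbb R^n,\quad a_k\in\mathbb R^m.$$
Training windows have length $H\ge n$. The actions are i.i.d. $\mathcal N(0,I)$ and independent of $x_0\sim\mathcal N(0,s^2\Sigma)$, where $\Sigma\succ0$ and $0<s\le1$.

**Assumption 1.** The pair $(A,B)$ is controllable and $A$ has no eigenvalue of modulus one. Its unstable subspace $\Phi$ has dimension $r$, with $1\le r<n$.

Let $\Phi_s$ be the stable subspace, and let $V,V_\perp$ be orthonormal bases of $\Phi,\Phi^\perp$. Define $W\in\mathbb R^{n\times r}$ by $W^\top V=I$ and $\ker W^\top=\Phi_s$. The coordinates $u=W^\top x$ and $b=V_\perp^\top x$ decouple:
$$u_{k+1}=A_uu_k+B_ua_k,\qquad b_{k+1}=A_sb_k+B_sa_k.$$
Both $A_u^{-1}$ and $A_s$ are Schur stable.

**Training objective.** The encoder is $z=Fx$ with $FF^\top=I_d$ and $r\le d\le n$. With the predictor and decoder at their optima, the losses of Toso et al. (2026) are
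$$\mathcal P_H(F)=\min_{A_z,B_z}\frac1H\sum_{k<H}\mathbb E\|A_zz_k+B_za_k-z_{k+1}\|^2,$$
$$\mathcal L_{\rm EP}(F)=\min_{D\text{ affine}}\frac1H\,\mathbb E\|D(z_0,z_H)-(a_0,\dots,a_{H-1})\|^2.$$
We normalize the second loss and combine the two:
$$\mathcal E_H=s^{-2}(H\mathcal L_{\rm EP}-mH+d),\qquad J=\mathcal E_H+\kappa\mathcal P_H,\qquad\kappa\ge0.$$
Up to scaling and a constant, $J$ is $\mathcal P_H+\mu\mathcal L_{\rm EP}$ with $\kappa=H/(s^2\mu)$. Thus $\kappa\to0$ means that EP-IDM dominates, while a fixed weight $\mu$ gives $\kappa\to\infty$.

**Gradient flow.** Unless stated otherwise, $F(0)$ is uniformly distributed. Training follows
$$\dot F=-\nabla J(F)(I-F^\top F).\tag{1}$$
The projection keeps the rows orthonormal. For $\kappa=0$ it is inactive, because EP-IDM is invariant under invertible changes of latent coordinates.

**Success and collapse.** We measure how well the encoder sees $\Phi$ by
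$$\sigma(F)=\min\{\|F\nu\|:\nu\in\Phi,\ \|\nu\|=1\}.$$
The latent LQR gain $K$ is computed from the fitted $(A_z,B_z)$ with stage cost $q\|z\|^2+\|a\|^2$. We fix $0<q\le q_0$, where $q_0=q_0(A,B,d)$ comes from Lemma 4.

Training **succeeds** if, for all large $t$, we have $\sigma(F(t))\ge1/(2\|W\|)$ and $A+BKF(t)$ is Schur stable. Our lower bounds concern systems with $A_u=\lambda I$. For these, training **collapses** if
$$\limsup_{t\to\infty}\sigma(F(t))\le|\lambda|^{-H/3}.$$

For large $H$ the two events are disjoint. Collapse has two consequences for control. If $\nu$ attains $\sigma(F)$, then $F-F\nu\nu^\top$ is undetectable and lies at distance $\sigma(F)$ from $F$. Also, every stabilizing static gain must be exponentially large in $H$, since
$$(|\lambda|-1)^n\le|\det(A+BKF-\lambda I)|\le\sigma(F)\,\|BK\|\,(2\|A\|+\|BK\|)^{n-1}.$$

## 4 Minimizing the Loss Does Not Select the Unstable Modes

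Let $\mathcal C_H=[A^{H-1}B\ \cdots\ B]$ and $\Pi_H=\mathcal C_H\mathcal C_H^\top$. Put $\Sigma_F=\Sigma-\Sigma F^\top(F\Sigma F^\top)^{-1}F\Sigma$. Its range is $\ker F$.

**Lemma 1.** *With $N=FA^H\Sigma_F(FA^H)^\top$,*
$$\mathcal E_H(F)=\operatorname{tr}\big[N(s^2N+F\Pi_HF^\top)^{-1}\big].\tag{2}$$
*Every encoder with an $A$-invariant kernel is a global minimizer of $J$.*

*Proof.* Given $z_0$, the endpoint $z_H$ has covariance $s^2N+F\Pi_HF^\top$ and cross-covariance $F\mathcal C_H$ with the actions. Gaussian conditioning gives
$$H\mathcal L_{\rm EP}=mH-\operatorname{tr}\big[F\Pi_HF^\top(s^2N+F\Pi_HF^\top)^{-1}\big],$$
which is (2). In particular $J\ge0$. If $\ker F$ is invariant, then $N=0$ and $FA=A_zF$ for some $A_z$, so $J=0$. ∎

When $n=2r$ and $d=r$, for example, the kernels $\Phi_s$ and $\Phi$ are both optimal at every horizon. Any preference for the unstable modes must therefore come from training.

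Call $\{\sigma=0\}$ the **wall**. Away from it, Lemma 3 shows that $\mathcal E_H$ converges to
$$\mathcal E_\infty(F)=\operatorname{tr}\big[S(s^2S+\Pi_u)^{-1}\big],\qquad S=W^\top\Sigma_FW,\tag{3}$$
where $\Pi_u=\sum_{k\ge1}A_u^{-k}B_u(A_u^{-k}B_u)^\top$. This function vanishes exactly on
$$\mathcal Z=\{F:\ker F\subseteq\Phi_s\},$$
the set of encoders that determine $u$. On the wall the convergence fails. There, some latent coordinate sees only stable modes. It forgets the initial state, so it reports the actions almost without interference. In the settings of Theorems 2 and 3, the resulting narrow trench in the loss captures the flow.

## 5 The Latent Dimension Needed for Training

### 5.1 One Spare Dimension Is Sufficient

**Theorem 1.** *Under Assumption 1, fix $\Sigma$, $s$ and $r+1\le d\le n$. As $H\to\infty$ and $\kappa\to0$, the probability that training succeeds tends to one.*

The proof is in Appendix A.2. The limit (3) has no spurious local minima, and the wall has codimension $d-r+1\ge2$, so almost every trajectory misses it. The required dimension depends on neither $m$ nor $H$. The stable part of the latent model need not be exactly predictable.

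### 5.2 The Collapse of a Single Unstable Mode

For $r=1$, write $v=V$ and $w=W$ for the right and left unstable eigenvectors, so that $w^\top v=1$.

**Theorem 2.** *Under Assumption 1, let $d=r=1$ and fix $\Sigma$ and $s$. Let $\theta\in[0,\pi)$ be the angle between $v$ and $\Sigma w$. As $H\to\infty$ and $\kappa\to0$:*

*(a) $\liminf\Pr[\text{collapse}]\ge\theta/\pi$.*

*(b) If $\Sigma$ is a multiple of $I$, or if $\theta=0$, then $\Pr[\text{success}]\to1-\theta/\pi$.*

*(c) If $v^\top\Sigma w<0$, then training started at the top eigenvector of $\Pi_H$ collapses for all large $H$, although $\sigma(F(0))\to1$.*

The proof is in Appendix A.3. Since $\theta=0$ is equivalent to $V_\perp^\top\Sigma w=0$, success has limiting probability one if and only if $u_0$ and $b_0$ are uncorrelated. The synthetic unstable example of Toso et al. (2026) draws these coordinates independently, so its initial distribution belongs to this exceptional case.

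### 5.3 Many Unstable Modes

Consider $r$ decoupled copies of the linearized inverted pendulum $\ddot\varphi=\omega^2\varphi+c_0a$, with $\omega>0$, $\omega\ne1$ and $c_0\neq0$. Each copy has state $(\varphi,\dot\varphi)$ and its own input. We sample with a zero-order hold and take $\Sigma=I$. Assumption 1 holds with $n=2r$, $A_u=\lambda I$ and $A_s=\lambda^{-1}I$ for some $\lambda>1$.

The right and left unstable eigenvectors of each copy are proportional to $(1,\omega)$ and $(\omega,1)$. Their angle is
$$\theta=\arccos\frac{2\omega}{1+\omega^2}\in(0,\pi/2).$$
For independent $r\times r$ standard Gaussian matrices $G_1,G_2$, define
$$\Delta(\phi)=\det(G_1\cos\phi+G_2\sin\phi),\qquad p_r(\theta)=\Pr[\Delta\text{ has no zero in }[0,\theta]].$$

**Theorem 3.** *For the pendulums, let $d=r$. Let $H\to\infty$, with $s$ and $\kappa$ varying in any way such that $s^2/(1+\kappa)\to0$. Then*
$$\Pr[\text{success}]\to p_r(\theta),\qquad\Pr[\text{collapse}]\to1-p_r(\theta).$$
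*For every $r$, we have $p_r(\theta)<1$ and $p_r(\theta)\le\theta^{-1}\sqrt{2\pi/r}$. As $r\to\infty$ through even values,*
$$\log p_r(\theta)=-\Big(\frac{\zeta(3/2)}{\sqrt{8\pi}}+o(1)\Big)\theta\sqrt r.\tag{4}$$

The proof is in Appendix A.4. In particular, for each $\varepsilon>0$ there is a fixed $s>0$ such that the success probability is at most $p_r(\theta)+\varepsilon$ for all large $H$ and all $\kappa\ge0$. Combining this with Theorem 1 gives the threshold.

**Corollary 1.** *For every $r\ge1$, the smallest latent dimension at which training succeeds with probability tending to one as $H\to\infty$ and $\kappa\to0$, for all systems and data distributions of Section 3, is $r+1$.*

## 6 Example: The Pole of the CartPole

The pole subsystem of the linearized CartPole in Toso et al. (2026) has $\omega^2=21.582$, so $\theta\approx1.147$. The table gives limiting success probabilities for $r$ copies, taking $H\to\infty$ and $\kappa\to0$ first and then $s\to0$. The values come from the theorems and from formula (9) below. They are not simulations.

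| $r$ | $d=r$ | $d=r+1$ |
|---|---|---|
| 1 | $1-\theta/\pi\approx0.635$ | 1 |
| 2 | $1-(\theta+\sin\theta)/4\approx0.485$ | 1 |
| 4 | $\approx0.336$ | 1 |
| large, even | $\exp(-(0.597\ldots+o(1))\sqrt r)$ | 1 |

For one pole, suppose instead that the initial angle and angular velocity have equal variances and correlation $\varrho$. Then $v^\top\Sigma w$ has the sign of $\cos\theta+\varrho$. Theorem 2(c) therefore applies whenever $\varrho\le-0.42$, that is, when the pole tends to start out moving toward upright.

## 7 Conclusion and Future Work

In the linear-Gaussian model, long-horizon gradient flow dominated by EP-IDM lowers the sufficient latent dimension from $mH$ to $r+1$. The pendulums show that it cannot be lowered to $r$.

The lower bounds concern continuous-time training. A discrete step longer than the width of the trench could jump over it. We have not analyzed such steps, finite samples, process noise, marginal modes or jointly trained decoders. It also remains open whether Theorem 1 holds for every $\kappa$, and how large $H$ must be.

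## A Appendix

Appendix A.1 describes the losses away from the wall and near it. Appendices A.2–A.4 prove the three theorems.

**Notation.** The losses depend only on the row space of $F$, so (1) is a gradient flow on the compact Grassmannian $\mathrm{Gr}$ of $d$-planes. Let $\mathcal U=\{\sigma>0\}$. Positive constants $c,C$ may change between lines and do not depend on $H$, $s$ or $\kappa$. Estimates hold for large $H$, uniformly in $s\in(0,1]$.

Set $L=W^\top V_\perp$ and $V_s=V_\perp-VL$, so that $x=Vu+V_sb$. Let $\Pi_s=\sum_{k\ge0}A_s^kB_s(A_s^kB_s)^\top$. Controllability gives $\Pi_u,\Pi_s\succ0$. Fix $\beta<1$ with $\|A_u^{-k}\|,\|A_s^k\|\le C\beta^k$. For the pendulums, take $\beta=1/\lambda$.

### A.1 Supporting Lemmas

Write $u_H=A_u^H(u_0+\xi)$ and $b_H=A_s^Hb_0+\chi$, where
$$\xi=\sum_{k<H}A_u^{-k-1}B_ua_k,\qquad\chi=\sum_{k<H}A_s^{H-1-k}B_sa_k.$$
Let $\Theta_H$ be the covariance matrix of $(\xi,\chi)$.

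Let $\bar x$ be a centered Gaussian vector with the pooled covariance $\bar\Sigma=H^{-1}\sum_{k<H}\operatorname{Cov}(x_k)$. Least squares gives
$$B_z=FB,\qquad A_zz=\mathbb E[FA\bar x\mid F\bar x=z],\qquad\mathcal P_H=\operatorname{tr}\operatorname{Cov}(FA\bar x\mid F\bar x).\tag{5}$$
Let $\bar\Sigma_b=\operatorname{Cov}(\bar b)$. Write $\bar u$ as $R\bar b$ plus an independent residual with covariance $\Gamma$.

**Lemma 2.** *We have $\bar\Sigma_b\to\Pi_s$ and $cI/H\preceq A_u^{-H}\Gamma(A_u^{-H})^\top\preceq CI/H$. Moreover,*
$$\epsilon_H:=\|A_s^H\|+\|\Theta_H-\operatorname{diag}(\Pi_u,\Pi_s)\|+\|\Gamma^{-1/2}\|+\|\Gamma^{-1/2}R\|\le CH^{3/2}\beta^H.$$

*Proof.* The first claim follows from $\operatorname{Cov}(b_k)\to\Pi_s$. The sums defining $\xi$ and $\chi$ show that the first two terms of $\epsilon_H$ are $O(H\beta^H)$. They also give $\|A_u^{-k}\mathbb E[u_kb_k^\top]\|\le C(k+1)\beta^k$. Averaging over $k$ yields $\|A_u^{-H}R\|\le CH\beta^H$.

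Next,
$$\operatorname{Cov}(A_u^{-H}\bar u)=\frac1H\sum_{k<H}A_u^{k-H}\operatorname{Cov}(A_u^{-k}u_k)(A_u^{k-H})^\top.$$
A geometric sum bounds this by $CI/H$, and the term $k=H-1$ is at least $cI/H$. Subtracting the exponentially small matrix $\operatorname{Cov}(A_u^{-H}R\bar b)$ gives the bounds on $\Gamma$. Hence $\|\Gamma^{-1/2}A_u^H\|\le C\sqrt H$, which bounds the last two terms. ∎

**Lemma 3.** *On compact subsets of $\mathcal U$, we have $\mathcal E_H-\mathcal E_\infty\to0$ in $C^1$. On the same sets, $\mathcal P_H$ and $A_z$ converge in $C^1$ to limits $\mathcal P_\infty$ and $A_z^\infty$ that do not depend on $s$ or $\Sigma$.*

*Proof.* Near a point of $\mathcal U$, a smooth invertible change of latent coordinates brings $z$ to the form $(u+\tilde Xb,\ Zb)$. Here $Z$ has $d-r$ independent rows. Multiplying $z_H$ by an invertible matrix does not change (2), so we may replace it by
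$$(u_0+\xi+Yb_H,\ Zb_H),\qquad Y=A_u^{-H}\tilde X.\tag{6}$$
Thus $\mathcal E_H$ is one fixed rational function of $(s,\Sigma_F,Y,Z,A_s^H,\Theta_H)$.

At $Y=0$, $A_s^H=0$ and $\Theta_H=\operatorname{diag}(\Pi_u,\Pi_s)$, the matrix $N$ becomes $\operatorname{diag}(S,0)$. The Gramian term becomes $\operatorname{diag}(\Pi_u,Z\Pi_sZ^\top)\succ0$. The rational function is therefore smooth there and equals (3). Since $Y\to0$ in $C^1$ and $\epsilon_H\to0$, the first claim follows.

By Lemma 2,
$$x^\top\bar\Sigma^{-1}x=b^\top\bar\Sigma_b^{-1}b+\|\Gamma^{-1/2}(u-Rb)\|^2\ \longrightarrow\ b^\top\Pi_s^{-1}b.$$
The limiting form has kernel $\Phi$, so it is positive definite on $\ker F$ for $F\in\mathcal U$. For a basis $E$ of $\ker F$, put $C_F=E(E^\top\bar\Sigma^{-1}E)^{-1}E^\top$. Given $F\bar x=z$, the vector $\bar x$ has covariance $C_F$ and mean $(I-C_F\bar\Sigma^{-1})F^\top z$. Both converge in $C^1$, and (5) finishes the proof. ∎

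**Lemma 4.** *There are $q_0>0$ and a neighborhood $\mathcal N$ of $\mathcal Z$ on which $\sigma\ge1/(2\|W\|)$ and, for large $H$ and $0<q\le q_0$, the latent LQR gain makes $A+BKF$ Schur stable.*

*Proof.* Let $F\in\mathcal Z$. Then $W^\top F^\top FV=W^\top V=I$, so $\sigma(F)\ge1/\|W\|$.

Use latent coordinates $(u,Zb)$ in which $\tilde Z=Z\Pi_s^{1/2}$ has orthonormal rows. By the preceding proof,
$$A_z^\infty=\operatorname{diag}(A_u,\tilde Z\tilde A\tilde Z^\top),\qquad\tilde A=\Pi_s^{-1/2}A_s\Pi_s^{1/2}.$$
The Lyapunov equation for $\Pi_s$ gives $\|\tilde A\|\le1$. A unit-modulus eigenvalue of a compression of a contraction is an eigenvalue of the contraction itself. Since $\tilde A$ has no such eigenvalue, $\tilde Z\tilde A\tilde Z^\top$ is Schur stable.

We have $A_u\Pi_uA_u^\top=\Pi_u+B_uB_u^\top$. Hence $\operatorname{diag}(\Pi_u^{-1},0)$ solves the latent Riccati equation at $q=0$. Its feedback has the form $a=K_uu$, with $A_u+B_uK_u=\Pi_uA_u^{-\top}\Pi_u^{-1}$. The latent and physical closed loops are both block triangular with Schur-stable diagonal blocks.

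By the implicit function theorem, a stabilizing Riccati solution persists and varies continuously with $(A_z,B_z,q)$. For $q>0$ it gives the LQR gain. Compactness of $\mathcal Z$ and Lemma 3 complete the proof. ∎

**Lemma 5.** *Let $\mathcal V\ge0$ be smooth on $\mathrm{Gr}$ with zero set $\mathcal Z$. Suppose that positive multiples of $J$ converge to $\mathcal V$ in $C^1$ on compact subsets of $\mathcal U$. If the gradient flow of $\mathcal V$ from $F(0)$ stays in $\mathcal U$ and converges to $\mathcal Z$, then training from $F(0)$ succeeds for all large $H$.*

*Proof.* Rescaling $J$ only rescales time, so assume $J\to\mathcal V$. Choose $\ell>0$ with $\{\mathcal V\le3\ell\}\subset\mathcal N$, and a time $t_0$ at which the limiting flow has $\mathcal V<\ell$. Grönwall's inequality, with the Lipschitz constant of $\nabla\mathcal V$, gives $\mathcal V(F(t_0))<\ell$ for large $H$.

For large $H$ we also have $|J-\mathcal V|<\ell$ on $\{\mathcal V\le3\ell\}$. Hence $J(F(t))<2\ell$ for $t\ge t_0$, whereas $J>2\ell$ on $\{\mathcal V=3\ell\}$. The trajectory stays in $\mathcal N$, and Lemma 4 applies. ∎

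We now look near the wall. Let $d=r$, and assume that $r=1$ or that the system consists of the pendulums. In both cases $A_u=\lambda I$, $\Pi_u=g_uI$, and $\Gamma$ is a scalar matrix, which we identify with a number. Put
$$\delta_H=H|\lambda|^{-H},\qquad y=|\lambda|^{-H}/\sigma,\qquad T=F(A-\lambda I)V_\perp.$$
For $F\in\mathcal U$, choose unit singular vectors $\gamma,\eta$ with $FV\gamma=\sigma\eta$, and set $\nu=V\gamma$. Let $\partial$ denote differentiation in the tangent direction $F\nu\nu^\top(I-F^\top F)$, whose norm is at most $\sigma$. With $\nu$ held fixed, (1) gives
$$\frac{d}{dt}\,\tfrac12\|F\nu\|^2=-\partial J.\tag{7}$$

**Lemma 6.** *In these two cases, $\mathcal P_\infty=\operatorname{tr}(T\Pi_sT^\top)$, which is smooth on all of $\mathrm{Gr}$. Moreover:*

*(a) The differences $\mathcal E_H-\mathcal E_\infty$ and $\mathcal P_H-\mathcal P_\infty$ tend to zero uniformly on $\{\sigma\ge\delta_H\}$. Their gradients tend to zero uniformly on $\{\sigma\ge|\lambda|^{-H/3}\}$.*

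*(b) There is $\sigma_0>0$ such that, uniformly on $\{\delta_H\le\sigma\le\sigma_0\}$,*
$$\partial\mathcal E_H\ge\partial\mathcal E_\infty+cy^2-o(1)\sigma-C\epsilon_H^2,$$
$$\partial\mathcal P_H\ge\partial\mathcal P_\infty+c'y^2-o(1)\sigma-C\epsilon_H^2.$$
*Here $c'\geq0$, and $c'>0$ for the pendulums.*

*(c) For large $H$, no trajectory leaves $\{\sigma\le\delta_H\}$. This holds for all $\kappa\le1$ when $r=1$, and for all $\kappa\ge0$ for the pendulums.*

*Proof.* Let $X=(FV)^{-1}FV_\perp$, so that $(FV)^{-1}z=u+(X-L)b$. Orthonormality of $F$ gives
$$XX^\top=(V^\top F^\top FV)^{-1}-I,\qquad X^\top\gamma=\sigma^{-1}V_\perp^\top F^\top\eta.\tag{8}$$
Thus $\|X\|\le1/\sigma$. The derivative of $X$ with respect to $F$ is $O(\sigma^{-2})$.

By (6), $\mathcal E_H=\Psi_H(F,Y)$ with $Y=\lambda^{-H}(X-L)$. Regard $F\in\mathrm{Gr}$ and $Y$ as independent arguments, with $\|Y\|\le1$. Then $\Psi_H$ is within $O(\epsilon_H)$ in $C^1$ of
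$$\Psi(F,Y)=\operatorname{tr}(SQ^{-1}),\qquad Q=s^2S+g_uI+Y\Pi_sY^\top.$$

For prediction, $FA\bar x=\lambda F\bar x+T\bar b$. Observing $F\bar x$ amounts to observing $(X-L+R)\bar b$ in independent noise of covariance $\Gamma$. Hence
$$\mathcal P_H=\operatorname{tr}(T\Xi T^\top),\qquad\Xi=(\bar\Sigma_b^{-1}+\bar Y^\top\bar Y)^{-1},\qquad\bar Y=\Gamma^{-1/2}(X-L+R).$$

*(a)* On $\{\sigma\ge\delta_H\}$, Lemma 2 gives $\|Y\|\le C/H$ and $\|\bar Y\|\le C/\sqrt H$. This proves the convergence of values and the formula for $\mathcal P_\infty$. The derivatives of $Y$ and $\bar Y$ are $O(\sqrt H|\lambda|^{-H}\sigma^{-2})$, which tends to zero on $\{\sigma\ge|\lambda|^{-H/3}\}$.

*(b)* Differentiating with $Y$ and $\bar Y$ frozen gives $\partial\mathcal E_\infty+o(1)\sigma$ and $\partial\mathcal P_\infty+o(1)\sigma$. It remains to differentiate through $Y$ and $\bar Y$. The direction $\partial$ is the velocity at $\varepsilon=0$ of the row space of $F(I+\varepsilon\nu\nu^\top)$. Along this curve $X$ becomes $(I+\varepsilon\gamma\gamma^\top)^{-1}X$, so $\partial X=-\gamma\gamma^\top X$.

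The contribution to $\partial\mathcal E_H$ is
$$2\lambda^{-2H}\gamma^\top X\Pi_s(X-L)^\top M\gamma+O(\epsilon_Hy),\qquad M=Q^{-1}SQ^{-1}.$$
The vector $\gamma$ is an eigenvector of $X\Pi_sX^\top$. This is trivial for $r=1$. For the pendulums it follows from (8), because $\Pi_s$ is scalar. By (8), the eigenvalue is at least $c(\sigma^{-2}-1)$.

Next, $M=S(s^2S+g_uI)^{-2}+o(1)\succeq cS-o(1)I$. Also,
$$\gamma^\top S\gamma\ge\lambda_{\min}(\Sigma)\,\|(I-F^\top F)W\gamma\|^2\ge\lambda_{\min}(\Sigma)(1-\sigma\|W\|)^2$$
for small $\sigma$, where the last step takes the inner product with $\nu$. The term containing $L$ is $O(\sigma y^2)$. For small $\sigma_0$, the contribution is therefore at least $2cy^2-C\epsilon_Hy\ge cy^2-C\epsilon_H^2$.

The contribution to $\partial\mathcal P_H$ is
$$2\langle p,\ p+O(\epsilon_H)\rangle\ge\|p\|^2-C\epsilon_H^2,\qquad p=\Gamma^{-1/2}T\Xi X^\top\gamma.$$
This gives the claim with $c'=0$. For the pendulums, $\Pi_s=g_sI$, $\Xi=g_sI+o(1)$ and $T=(\lambda^{-1}-\lambda)FV_s$. By (8),
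$$\sigma\,\eta^\top FV_sX^\top\gamma\ge1-\sigma^2-\sigma\|L\|.$$
Hence $\|p\|\ge c\,\Gamma^{-1/2}/\sigma\ge cy$, so $c'>0$.

*(c)* At $\sigma=\delta_H$ we have $y^2=H^{-2}$, and all other terms on the right sides of (b) are exponentially small. Thus $\partial J>0$ for the stated values of $\kappa$. Since $\sigma(F(t))\le\|F(t)\nu\|$, equation (7) shows that $\sigma<\delta_H$ immediately after every time at which $\sigma=\delta_H$. ∎

### A.2 Proof of Theorem 1

If $d=n$, then $\mathrm{Gr}=\mathcal Z$ and Lemma 4 applies. Assume $d<n$. By Lemmas 3 and 5, it suffices to show that almost every trajectory of the gradient flow of $\mathcal E_\infty$ converges to $\mathcal Z$ without meeting the wall.

**Critical points.** Let $P$ be the orthogonal projector onto the row space of $F\Sigma^{1/2}$. This reparametrizes $\mathrm{Gr}$ by a diffeomorphism. With $\tilde W=\Sigma^{1/2}W$, we have $S=\tilde W^\top(I-P)\tilde W$ and
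$$\mathcal E_\infty=\psi(S),\qquad\psi(S)=s^{-2}\big(r-\operatorname{tr}[\Pi_u(s^2S+\Pi_u)^{-1}]\big).$$
The function $\psi$ is concave. Its gradient $(s^2S+\Pi_u)^{-1}\Pi_u(s^2S+\Pi_u)^{-1}$ is positive definite.

Let $P_0$ be a critical point outside $\mathcal Z$, and put $\Lambda=\tilde W\,\nabla\psi(S(P_0))\,\tilde W^\top$. This matrix is positive semidefinite of rank $r$. Concavity gives
$$\mathcal E_\infty(P)\le\mathcal E_\infty(P_0)-\operatorname{tr}[\Lambda(P-P_0)].$$
The two sides touch at $P_0$, so $P_0$ is critical for $\operatorname{tr}(\Lambda P)$. It therefore commutes with $\Lambda$.

Since $S(P_0)\ne0$, the space $\ker P_0$ contains an eigenvector of $\Lambda$ with eigenvalue $\ell>0$. Since $d\ge r$, the range of $P_0$ then contains a null vector of $\Lambda$. Rotating the null vector toward the eigenvector by an angle $\varepsilon$ lowers $\mathcal E_\infty$ by at least $\ell\sin^2\varepsilon$. The Hessian at $P_0$ thus has a negative eigenvalue.

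**Convergence.** Every gradient trajectory of an analytic function on a compact analytic Riemannian manifold converges (Łojasiewicz, 1984). For a diffeomorphism, the points whose orbits converge to a fixed point with an eigenvalue of modulus above one form a null set (Lee et al., 2019). Applying this to the time-one map shows that almost every trajectory converges to $\mathcal Z$.

**Avoiding the wall.** A point of the wall is specified by a line in $\Phi$ and a $d$-plane orthogonal to it. The wall is thus a smooth image of a manifold of dimension $r-1+d(n-1-d)$. Adding the time parameter, the trajectories that meet it form a smooth image of a manifold of dimension
$$r+d(n-1-d)=\dim\mathrm{Gr}-(d-r).$$
This set is null because $d>r$. ∎

### A.3 Proof of Theorem 2

Here $F$ is a unit row vector and $\sigma=|Fv|$. The function $\mathcal E_\infty$ increases, with positive derivative, in
$$S=w^\top\Sigma w-\frac{(F\Sigma w)^2}{F\Sigma F^\top}.$$
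Its critical points are the maximizers $\{F\Sigma w=0\}$ and the minimizers $\pm w^\top/\|w\|$.

*(a)* With probability $\theta/\pi$, the numbers $F(0)v$ and $F(0)\Sigma w$ have opposite signs. By symmetry, assume $F(0)v>0>F(0)\Sigma w$. Choose $\ell$ with $\mathcal E_\infty(F(0))<\ell<\max\mathcal E_\infty$, and set
$$\mathcal K=\{F:\ Fv\ge0\ge F\Sigma w,\ \ \mathcal E_\infty(F)\le\ell\}.$$
This compact set contains no maximizer. It contains no minimizer either, because $w^\top v$ and $w^\top\Sigma w$ are both positive. Hence the gradient of $\mathcal E_\infty$ is bounded away from zero on $\mathcal K$.

If training ever reaches $\{\sigma\le\delta_H\}$, it collapses by Lemma 6(c). Otherwise $Fv$ never changes sign. Lemma 6(a) and the monotonicity of $J$ then give $\mathcal E_\infty(F(t))<\ell$ for all $t$, once $H$ is large. So $F\Sigma w$ never vanishes, and the trajectory stays in $\mathcal K$.

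Its accumulation points are critical points of $J$ in $\mathcal K$. By Lemma 6(a), all such points satisfy $\sigma<|\lambda|^{-H/3}$ for large $H$. Training therefore collapses in this case too, and Fatou's lemma gives (a).

*(b)* On the complementary event we may assume, almost surely, that $F(0)v>0$ and $F(0)\Sigma w>0$. If $\Sigma$ is scalar, the limiting flow follows the great circle to $w^\top/\|w\|$. Each point of this arc is a nonnegative combination of $F(0)$ and $w^\top$, so $Fv>0$ throughout. If $\theta=0$, the wall is the set of maximizers. The limiting flow never meets it and converges to a minimizer. In both cases Lemma 5 gives success, and (a) gives the matching upper bound.

*(c)* The action response at time $H$ is $\lambda^Hv\xi+V_s\chi$. Hence $\lambda^{-2H}\Pi_H\to g_uvv^\top$, and the top eigenvector converges to $v$ up to sign. If $v^\top\Sigma w<0$, the argument for (a) applies uniformly on a neighborhood of $F(0)=v^\top$. ∎

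### A.4 Proof of Theorem 3

**The limiting flow.** Choose the bases copy by copy so that $L=(\tan\theta)I$. The columns of $\hat W=W\cos\theta$ and $\hat V_s=V_s\cos\theta$ together form an orthonormal basis of $\mathbb R^{2r}$. In this basis $V=\hat W\cos\theta-\hat V_s\sin\theta$.

Put $\mathcal O(F)=\|FV_s\|_{\rm F}^2$. Its zero set is $\mathcal Z$. Since $\|F\|_{\rm F}^2=r$,
$$\operatorname{tr}S=\sec^2\theta\,\big(r-\|F\hat W\|_{\rm F}^2\big)=\mathcal O.$$
Consequently $\mathcal E_\infty=\mathcal O/g_u+O(s^2)$ in $C^1$, and $\mathcal P_\infty=g_s(\lambda-\lambda^{-1})^2\mathcal O$.

Divide $J$ by $g_u^{-1}+\kappa g_s(\lambda-\lambda^{-1})^2$. Because $s^2/(1+\kappa)\to0$, we now have $J\to\mathcal O$ in $C^1$ on compact subsets of $\mathcal U$. Lemma 2 gives $\epsilon_H^2=O(H^3\lambda^{-2H})=o(\delta_H)$. Lemma 6(b) therefore yields
$$\partial J\ge\partial\mathcal O-o(1)\sigma\qquad\text{on }\{\delta_H\le\sigma\le\sigma_0\}.\tag{$*$}$$

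The flow of $\mathcal O$ is $\dot F=-2FV_sV_s^\top(I-F^\top F)$. Its row space at time $t$ is that of $F(0)\exp(-2tV_sV_s^\top)$. Represent the uniform initial row space by $G_1\hat W^\top-G_2\hat V_s^\top$. Up to an invertible left factor, $F(t)V$ is then
$$G_1\cos\theta+e^{-2t\sec^2\theta}\,G_2\sin\theta.$$
So the limiting flow meets the wall exactly when $\Delta$ has a zero in $(0,\theta]$. Almost surely, $\Delta(0)\Delta(\theta)\ne0$ and all zeros of $\Delta$ are simple. If there is no zero in $[0,\theta]$, the limiting flow converges to $\mathcal Z$ inside $\mathcal U$, and Lemma 5 gives success.

**Capture at the first crossing.** Suppose the limiting flow first meets the wall at time $t_*>0$, at the point $F_*$. The zero of the determinant is simple, so $F_*V$ has rank $r-1$.

Near $F_*$, let $\tilde\sigma$ be $\pm\det(FV)$ divided by the product of the $r-1$ largest singular values of $FV$. This function is smooth and satisfies $|\tilde\sigma|=\sigma$. Choose the sign that makes it positive just before $t_*$. By simplicity, its derivative along the flow of $\mathcal O$ is at most $-2c$ on a ball $\mathcal B\subset\{\sigma\le\sigma_0\}$ around $F_*$. Constants in this step may depend on $F(0)$.

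By (7) and $(*)$, the actual flow satisfies $\dot\sigma=-\partial J/\sigma\le-c$ on $\mathcal B\cap\{\tilde\sigma\ge\delta_H\}$, for large $H$.

Fix a small $\tau>0$ and put $t_1=t_*-\tau$. By Grönwall's inequality, for large $H$ the point $F(t_1)$ is within $C\tau$ of $F_*$ and satisfies $\delta_H<\tilde\sigma\le C\tau$. Since $J\ge0$ and $\dot J=-\|\dot F\|_{\rm F}^2$, Cauchy–Schwarz gives
$$\|F(t)-F(t_1)\|_{\rm F}^2\le(t-t_1)\,J(F(0))\le C(t-t_1).$$
For small $\tau$, the trajectory thus stays in $\mathcal B$ for a further time $C\tau/c$. This is long enough to reach $\sigma=\delta_H$, and Lemma 6(c) gives collapse. Bounded convergence now proves both limits in the theorem.

**A bound for every $r$.** The matrices defining $\Delta(0)$ and $\Delta(\theta)$ have a positive joint density. Their determinants therefore have opposite signs with positive probability, so $p_r<1$.

The function $\operatorname{sgn}\det$ is odd in each row, so its Hermite expansion contains only degrees at least $r$. For $|\phi-\phi'|\le\pi/2$, Mehler's formula gives
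$$\mathbb E[\operatorname{sgn}\Delta(\phi)\operatorname{sgn}\Delta(\phi')]\le\cos^r(\phi-\phi')\le e^{-r(\phi-\phi')^2/2}.$$
It follows that
$$p_r\le\mathbb E\Big(\frac1\theta\int_0^\theta\operatorname{sgn}\Delta(\phi)\,d\phi\Big)^2\le\frac1\theta\sqrt{\frac{2\pi}r}.$$

**An exact formula for even $r$.** Let $j,k$ range over $\{1,3,\dots,r-1\}$, and set
$$\rho_r=\frac{\Gamma((r+1)/2)}{\sqrt\pi\,\Gamma(r/2)},\qquad c_k=2^{1-r}\binom{r-1}{(r-1-k)/2},$$
where $\Gamma(\cdot)$ is Euler's function. On the span of the functions $\cos k\phi$ and $\sin k\phi$, define
$$\alpha_h(f,g)=\iint_{(-\pi/2,\pi/2)^2}h(x)h(x')f(x)g(x')\operatorname{sgn}(x'-x)\,dx\,dx'.$$

We use Forrester and Mays (2012, Propositions 3.1–3.2 and Eq. (11)), written in a real basis and with their angle equal to $2\phi$ up to a rotation.

> For even $r$ there is an antisymmetric form $\alpha'$ such that, for bounded measurable $h$,
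> $$\mathbb E\prod_{|\phi|<\pi/2,\ \Delta(\phi)=0}h(\phi)=\frac{\operatorname{Pf}(\alpha_h+\alpha')}{\operatorname{Pf}(\alpha_1+\alpha')}.$$
> The forms $\alpha_1$ and $\alpha'$ pair $\cos k\phi$ only with $\sin k\phi$, and conversely. On that pair, $\alpha_1/(\alpha_1+\alpha')=\pi\rho_rc_k$.

By rotation invariance, $p_r$ is this expectation for $h=\mathbf 1\{|\phi|>\theta/2\}$. For even $h$, the form $\alpha_h$ vanishes on two functions of the same parity. Each Pfaffian thus reduces, with a common sign, to the determinant of its cosine–sine block. For even $f$ and odd $g$,
$$\alpha_h(f,g)=4\iint_{0<x<x'<\pi/2}h(x)h(x')f(x)g(x')\,dx\,dx'.$$
Integrating over $x'$ gives
$$\alpha_1(\cos k\phi,\sin k\phi)=\frac\pi k,\qquad(\alpha_1-\alpha_h)(\cos j\phi,\sin k\phi)=\frac4k\int_0^{\theta/2}\cos jx\cos kx\,dx.$$
Therefore
$$p_r(\theta)=\det\Big[\delta_{jk}-4\rho_rc_k\int_0^{\theta/2}\cos jx\cos kx\,dx\Big]_{j,k}.\tag{9}$$

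**Asymptotics.** Let $f_r(x)=\rho_r\cos^{r-1}(x)\,\mathbf 1\{|x|\le\pi/2\}$, which is a probability density. Let $\mathsf K$ be the operator on $L^2(-\theta/2,\theta/2)$ with kernel $f_r(x-x')$, and let $\mathsf K_+$ be its restriction to even functions. Since $\cos^{r-1}x=2\sum_kc_k\cos kx$, the operator $\mathsf K$ is positive semidefinite, and (9) equals $\det(I-\mathsf K_+)$.

For each integer $l\ge1$,
$$\operatorname{tr}\mathsf K_+^l=\frac12\int_{-\theta/2}^{\theta/2}\big[\mathsf K^l(x,x)+\mathsf K^l(x,-x)\big]dx,\qquad0\le\mathsf K^l(x,x')\le f_r^{*l}(x-x').$$
The second summand integrates to at most $1/2$. The densities $r^{-1/2}f_r(x/\sqrt r)$ converge to the standard normal density and are bounded by $Ce^{-x^2/4}$. For fixed $l$, dominated convergence gives
$$r^{-1/2}\operatorname{tr}\mathsf K_+^l\to\frac{\theta}{2\sqrt{2\pi l}}.$$

The density $f_r^{*l}$ is log-concave and has variance at least $cl/r$. A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation (Lovász and Vempala, 2007). Hence $\operatorname{tr}\mathsf K_+^l\le\operatorname{tr}\mathsf K^l\le C\theta\sqrt{r/l}$, with $C$ absolute. This bound forces $\|\mathsf K\|<1$ and dominates the logarithmic series. We conclude that
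$$-\frac{\log p_r(\theta)}{\sqrt r}=\sum_{l\ge1}\frac{\operatorname{tr}\mathsf K_+^l}{l\sqrt r}\ \longrightarrow\ \frac{\theta}{\sqrt{8\pi}}\sum_{l\ge1}l^{-3/2},$$
which is (4). ∎
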